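\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\ii{\mathrm{i}}
\newcommand\Id{\mathrm{Id}}
\newcommand\diag{\operatorname{diag}}
\newcommand\supp{\operatorname{supp}}
\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\Tinf{T_{\mathrm{inf}}}
\newcommand\Tsup{T_{\mathrm{sup}}}
\newcommand\Tid{T_{\mathrm{id}}}
\newcommand\Tst{T_{\mathrm{st}}}
\newcommand\Tbd{T_{\mathrm{bd}}}
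\newcommand\Tone{T_{\mathrm{one}}}

\title{Minimal null control time of one-dimensional first-order linear hyperbolic systems with unknown coupling matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-dimensional linear hyperbolic system with $m$ negative and $p$ positive distinct speeds, controlled at one end. We ask how fast it can be brought exactly to rest when its couplings are unknown and have to be learned from exact measurements, the control being updated at finitely many times. When the state is measured and only the internal coupling is unknown, we compute the minimal time for every boundary coupling matrix without zero row. It is the worst-case null control time of Hu and Olive plus an explicit identification time. When only the outgoing trace at the controlled end is measured, and the initial data, the internal coupling and the reflections at both ends are all unknown, we construct one control law that works for all of them in an explicit time. This time is optimal among the laws that run one prescribed experiment and then act in open loop, and among all laws if $p\le 2$ or $m=1$. For speeds of comparable size, we prove that the minimal time among all laws grows linearly with $\min\{m,p\}$, whereas it stays bounded when the couplings are known. The proofs use exterior products of solutions, the Titchmarsh convolution theorem and a generic lower bound for truncated convolution operators.
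\end{abstract}

\noindent\textbf{2010 Mathematics Subject Classification.} 35L40, 93B05, 93C40

\section{Introduction and main results}

\subsection{Problem description}

Consider the following system of $n$ coupled transport equations, posed for $t>0$ and $x\in(0,1)$:
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x),\\
y_-(t,1)=Ry_+(t,1)+u(t),\quad y_+(t,0)=Qy_-(t,0),\\
y(0,x)=y^0(x).
\end{dcases}
\end{equation}
The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ is Lipschitz continuous and satisfies
\begin{equation}\label{speeds}
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_{m+p}\quad\text{in }[0,1],
\end{equation}
where $m,p\ge1$ and $m+p=n$. These assumptions are in force throughout the paper. The state is split accordingly into $y_-\in\R^m$ and $y_+\in\R^p$, and $u$ is the control. The coupling matrices are $M\in L^\infty(0,1)^{n\times n}$, $Q\in\R^{p\times m}$ and $R\in\R^{m\times p}$. We call $(M,Q,R)$ a \emph{plant}.

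For $y^0\in L^2(0,1)^n$ and $u\in L^2(0,T)^m$, the system has a unique solution along the characteristics, which belongs to $C^0([0,T];L^2(0,1)^n)\cap C^0([0,1];L^2(0,T)^n)$. Its outgoing traces are denoted by
$$v(t)=y_-(t,0),\qquad w(t)=y_+(t,1).$$
We call $w$ the \emph{output}. We also set
$$\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad T_i=\phi_i(1),$$
so that $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_n$. It is convenient to agree that $T_i=0$ for $i\notin\{1,\ldots,n\}$.

The minimal null control time $\Tinf(\Lambda,M,Q)$ is the infimum of the times $T$ such that every $y^0$ can be steered to $y(T,\cdot)=0$. It does not depend on $R$, which can be absorbed into $u$. Hu and Olive \cite{HO22} computed
$$\Tsup(\Lambda,Q)=\sup_M\Tinf(\Lambda,M,Q).$$
In any larger time, a null control exists whatever $M$ is. However, this control is computed from $M$. Our question is obtained by exchanging the quantifiers: how much time does a single control law need to bring all these systems to rest, if it is not told on which one it acts?

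\subsection{Strategies}

\begin{definition}\label{def strategy}
A \textbf{strategy} in time $T$ consists of sampling times $0=t_0<\cdots<t_N=T$ and, for each $k<N$, of a map which assigns a control in $L^2(t_k,t_{k+1})^m$ to the measurements made up to time $t_k$. We say that it is:
\begin{itemize}
\item a \textbf{state strategy} if these measurements are the states $y(t,\cdot)$, $0\le t\le t_k$.
\item a \textbf{boundary strategy} if they are the restriction of $w$ to $(0,t_k)$.
\item a \textbf{single-experiment strategy} if it is a boundary strategy of the following kind. A signal $u^*\in L^2(0,T)^m$ is fixed in advance. At each sampling time, in view of the measurements, the strategy either applies $u^*$ until the next sampling time, or \emph{commits}, that is, fixes the control on all the remaining interval.
\end{itemize}
\end{definition}

The maps need not be linear or continuous, and $N$ is arbitrary. A strategy, a plant and an initial data determine a unique control and a unique solution. We always extend this control by zero after $T$.

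\begin{definition}
We denote by:
\begin{itemize}
\item $\Tst(\Lambda,Q)$ the infimum of the times $T$ for which one state strategy gives $y(T,\cdot)=0$ for all $M$ and $y^0$, the matrices $Q$ and $R=0$ being fixed.
\item $\Tbd(\Lambda)$ the infimum of the times $T$ for which one boundary strategy gives $y(T,\cdot)=0$ for all $M,Q,R$ and $y^0$.
\item $\Tone(\Lambda)$ the same infimum as $\Tbd(\Lambda)$, restricted to single-experiment strategies.
\end{itemize}
\end{definition}

No bound on the unknown matrices is assumed, and it is not clear a priori that these times are finite.

\subsection{Literature}

For known couplings, Russell \cite{Rus78} proved null controllability in time $T_m+T_{m+1}$. The minimal time was found by Weck \cite{Wec82} for $M=0$, and by Hu and Olive \cite{HO21a} when $Q$ has full row rank. Coron and Nguyen \cite{CN19,CN21} improved Russell's time for generic $Q$. We refer to \cite{HO25,HOX26} and to the survey \cite{HO26} for later results.

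We now state the result of \cite{HO22} that we need. For every $Q$ there are an invertible lower triangular matrix $L$ and a unit upper triangular matrix $U$ such that $LQU$ has at most one nonzero entry in each row and each column, this entry being $1$. The matrix $LQU$ is unique and is called the canonical form of $Q$. Let $\rho_0\in\{0,\ldots,p\}$ be the largest integer such that the first $\rho_0$ rows of $Q$ are linearly independent. For $k\le\rho_0$, let $c_k$ be the column of the nonzero entry in the $k$-th row of $LQU$.

\begin{theorem}[{\cite[Theorem 1.11]{HO22}}]\label{thm HO}
For every $Q\in\R^{p\times m}$,
$$\Tsup(\Lambda,Q)=\max\Big\{\max_{1\le k\le\rho_0}\big(T_{m+k}+T_{c_k}\big),\quad T_{m+\rho_0+1}+T_m\Big\}.$$
\end{theorem}

Unknown coefficients are the subject of adaptive control. For several classes of hyperbolic equations, it provides feedback laws with asymptotic convergence, see \cite{BK14} and the book \cite{AA19}. The recovery of coefficients from one measurement with a singular source is studied for the wave equation in \cite{HLO12}.

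In finite dimension, the fundamental lemma of Willems et al. \cite{WRMD05} says that the time shifts of one sufficiently rich trajectory span all trajectories. Such pieces can be glued together to compute controls without a model \cite{MR08}. The shortest identifying experiment for discrete-time systems, with a stopping rule depending on the data, is found in \cite{CvWR24}. A fundamental lemma for semigroups is given in \cite{LM26}. Section~\ref{sect upper} follows this line of ideas. These works do not deal with the time needed to bring \eqref{syst} exactly to rest.

\subsection{Main results and comments}

Assume that $Q$ has no zero row, and let $j_i$ be the column of the first nonzero entry of its $i$-th row. We introduce the identification time
$$\Tid(\Lambda,Q)=\max\Big\{\max_{1\le i\le p}\big(T_{m+i}+T_{j_i}\big),\quad T_m\Big\}.$$

\begin{theorem}\label{thm state}
If $Q$ has no zero row, then
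$$\Tst(\Lambda,Q)=\Tid(\Lambda,Q)+\Tsup(\Lambda,Q).$$
\end{theorem}

For boundary strategies, the answer is expressed in terms of the round trip times $\tau_1\ge\tau_2\ge\cdots$, obtained by pairing the speeds of opposite signs from the slowest to the fastest:
$$\tau_k=T_{m+1-k}+T_{m+k},\qquad r=\min\{m,p\},\qquad \Theta=\tau_1+\cdots+\tau_{r+1}.$$
Note that $\tau_1$ is Russell's time.

\begin{theorem}\label{thm boundary}
\begin{enumerate}[(i)]
\item\label{item one} We have
$$\Tbd(\Lambda)\le\Tone(\Lambda)=2\tau_1+\Theta=3\tau_1+\tau_2+\cdots+\tau_{r+1}.$$
\item\label{item small} If $p\le2$ or $m=1$ (in particular if $n\le4$), then $\Tbd(\Lambda)=2\tau_1+\Theta$.
\item\label{item growth} In all cases, $\Tbd(\Lambda)\ge3\tau_1+\tau_2$ and
\begin{equation}\label{growth}
\Tbd(\Lambda)\ge\lfloor k/3\rfloor\,\tau_k,\qquad\forall k\in\{1,\ldots,r\}.
\end{equation}
\end{enumerate}
\end{theorem}

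In particular, if $T_1,\ldots,T_n$ lie in an interval $[a,b]$, then
$$2a\lfloor r/3\rfloor\le\Tbd(\Lambda)\le2b(r+3).$$
With known couplings the minimal time is at most $2b$, and in Theorem~\ref{thm state} it is at most $4b$, whatever the number of equations. Thus, when the couplings must be learned from the boundary, the size of the system enters the control time, and no strategy can avoid this.

\begin{example}
Let $m=p=2$ and $(T_1,T_2,T_3,T_4)=(1,4,3,2)$. The matrices
$$Q=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad Q'=\begin{pmatrix}1&0\\1&1\end{pmatrix}$$
have the same canonical form, and $\Tsup=6$ for both. However, $\Tst(\Lambda,Q)=12$ and $\Tst(\Lambda,Q')=10$. Hence, unlike $\Tsup$, the time $\Tst$ is not determined by the canonical form. For these speeds, $\Tbd(\Lambda)=24$.
\end{example}

\begin{remark}
Our state strategy satisfies $\norm{u}_{L^2}\le C\norm{y^0}_{L^2}$. Our boundary strategy satisfies $\norm{u}_{L^2}\le C(\norm{y^0}_{L^2}+\eta)$, where $\eta>0$ is the amplitude of the experiment and is as small as we wish. In both cases $C$ depends on the plant. The boundary strategy never reconstructs the plant, and its decisions use $\Lambda$ only through an upper bound for $\tau_1$.
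\end{remark}

\begin{remark}
Two values are left open: that of $\Tbd(\Lambda)$ when $m\ge2$ and $p\ge3$, and that of $\Tst(\Lambda,Q)$ when $Q$ has a zero row. Both are at most $2\tau_1+\Theta$. For $p\ge2$, the lower bounds in Theorem~\ref{thm boundary} use plants with $R\ne0$, as well as the fact that the control is fixed between two sampling times. Finally, all measurements are exact, and no robustness to noise is claimed.
\end{remark}

\subsection{Outline of the proof}

\begin{enumerate}[1)]
\item Theorem~\ref{thm state} is proved in Section~\ref{sect state}. Singularities sent by the control reveal $M$ in any time larger than $\Tid$. Conversely, a suitable coupling stays hidden almost until $\Tid$, and then creates a wave which cannot be removed faster than $\Tsup$.
\item In Section~\ref{sect CH} we prove a relation of Cayley--Hamilton type between $u$ and $w$. Its memory is at most $\Theta-e$, where $e$ is the lifetime of the solutions which are invisible at $x=1$.
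\item In Section~\ref{sect upper} we deduce that an experiment of length $\tau_1+\Theta-e$ is enough, up to an arbitrarily small margin. A time $\tau_1$ is then needed to make the solution invisible, and a time $e$ for it to disappear. The unknown number $e$ cancels out.
\item In Section~\ref{sect chain} we prove the matching lower bounds with a chain of reflections.
\item In Section~\ref{sect growth} we prove \eqref{growth} by building the plant progressively, in response to the strategy. The required estimate on convolution operators is proved in Appendix~\ref{sect appendix}.
\end{enumerate}

\section{Notations and preliminary results}

\subsection{Standard facts}

For the well-posedness of \eqref{syst} we refer to \cite[Appendix A]{BC16} and \cite[Appendix A]{CHOS21}. The solution and its traces depend continuously on $(y^0,u)$ in $L^2$. For $u\in L^2(0,+\infty)^m$ they grow at most at an exponential rate which depends only on the system. The solutions with $C_c^\infty$ data are locally $H^1$, so that energy estimates extend to all solutions by density.

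We say that a function $f$ on $\R$ \emph{starts at} $\theta$ if $\theta=\min\supp f$. We use the following classical results \cite[Theorems 4.3.3 and 7.3.1]{Hor90}.
\begin{itemize}
\item (Titchmarsh) For nonzero distributions on $\R$ with compact support, the convex hull of $\supp(f*g)$ is the sum of those of $\supp f$ and $\supp g$. By truncation, $\min\supp(f*g)=\min\supp f+\min\supp g$ as soon as the supports are bounded from below. This theorem was already used for minimal control times in \cite{HO21b}.
\item (Paley--Wiener--Schwartz) An entire function bounded by $Ce^{d(\Re s)_-}$, where $(\Re s)_-=\max\{0,-\Re s\}$, is the Laplace transform of a distribution supported in $[0,d]$.
\end{itemize}

The next observation follows by induction on the sampling intervals.

\begin{lemma}\label{lem same}
Let $u$ be the control produced by a strategy for some plant and initial data. Assume that a second plant and initial data, driven by $u$, give the same measurements up to time $t_*$. Then the strategy takes the same decisions for both at all sampling times $t_k\le t_*$. In particular, the two controls agree in $(0,t_*)$.
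\end{lemma}

\subsection{Two energy estimates}

We say that a solution is \emph{silent} if $u=0$ and $w=0$ in $(0,+\infty)$. The first estimate below is obtained by the usual exchange of $t$ and $x$, as in \cite{Rus78}.

\begin{lemma}\label{lem energy}
Fix a plant.
\begin{enumerate}[(i)]
\item For every $W>\tau_1$, all solutions satisfy $\norm{y(W,\cdot)}_{L^2}\le C\norm{(u,w)}_{L^2(0,W)}$.
\item If a silent solution satisfies $v=0$ in $(e,+\infty)$ for some $e\ge0$, then $y(t,\cdot)=0$ for $t\ge e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha(x)=T_m-\phi_m(x)$, $\beta(x)=W-T_{m+1}+\phi_{m+1}(x)$ and $\mathcal E(x)=\int_{\alpha(x)}^{\beta(x)}|y(t,x)|^2dt$. Since $\partial_xy=\Lambda^{-1}(My-\partial_ty)$, we have
$$\mathcal E'=\big(\lambda_{m+1}^{-1}-\Lambda^{-1}\big)y\cdot y\,\big|_{t=\beta}+\big(\Lambda^{-1}-\lambda_m^{-1}\big)y\cdot y\,\big|_{t=\alpha}+2\int_\alpha^\beta\Lambda^{-1}My\cdot y\,dt.$$
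The first two terms are nonnegative by \eqref{speeds}. Thus $\mathcal E'\ge-C\mathcal E$ and $\mathcal E(x)\le C\mathcal E(1)$. Integrating in $x$ gives
$$\int_{T_m}^{W-T_{m+1}}\norm{y(t,\cdot)}^2_{L^2}dt\le C\norm{(u,w)}_{L^2(0,W)}^2,$$
and (i) follows from the well-posedness estimate between the times $t$ and $W$.

In (ii), all the traces of $y$ vanish for $t>e$. The energy identity then gives $\frac d{dt}\norm{y}^2_{L^2}\ge-C\norm{y}^2_{L^2}$ for $t>e$. Since $y$ vanishes for large times by (i), it vanishes for $t\ge e$.
\end{proof}

\subsection{Elementary couplings}\label{sect elementary}

Let $\lambda_i$ and $\lambda_j$ have opposite signs, and let $\kappa\in L^\infty(0,T_i+T_j)$, extended by zero. We denote by $E_{ij}[\kappa]$ the matrix whose only nonzero entry is the $(i,j)$-th one, equal to
$$|\lambda_i|\,(\phi_i'+\phi_j')\,\kappa(\phi_i+\phi_j).$$
Suppose that $M$ is a sum of such matrices and let $j\le m<i$. Integrating along the characteristics, with the change of variable $s=\phi_i(x)+\phi_j(x)$, gives two rules.
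\begin{itemize}
\item If $y_i(t,x)=\xi(t-\phi_i(x))$ on the support of $E_{ji}[\kappa]$, this term contributes $(\kappa*\xi)(t)$ to $y_j(t,0)-y_j(t-T_j,1)$.
\item If $y_j(t,x)=\zeta(t+\phi_j(x))$ on the support of $E_{ij}[\kappa]$, this term contributes $\int\kappa(s)\zeta(t+s)\,ds$ to $y_i(t+T_i,1)-y_i(t,0)$.
\end{itemize}
In the lower bounds, the initial data will often be the value at $t=0$ of a solution which is also defined for negative times. These rules then hold for all $t\in\R$.

\section{Minimal time when the state is measured}\label{sect state}

In this section $R=0$ and $Q$ has no zero row.

\subsection{Identification of the internal coupling matrix}

\begin{proposition}\label{prop ident}
Let $t_1>\Tid(\Lambda,Q)$ and $y^0\in L^2(0,1)^n$. There exists a nonzero $u\in L^2(0,t_1)^m$ with the following property. For every $M$ and $\eta>0$, the components $y_1(\cdot,x),\ldots,y_n(\cdot,x)$ of the solution with control $\eta u$ are linearly independent in $L^2(0,t_1)$ for a.e. $x\in(0,1)$.
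\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item Let $M^d$ be the diagonal part of $M$, and let $y^{(0)}$ be the solution with the same data and with $M^d$ in place of $M$. We claim that $y-y^{(0)}$ is bounded in $(0,t_1)\times(0,1)$.

We have $y=\sum_{l\ge0}y^{(l)}$, where $y^{(l+1)}$ solves the system with matrix $M^d$, zero data and source $(M-M^d)y^{(l)}$. Each component of $y^{(l+1)}$ is a finite sum of integrals of this source along characteristics, with bounded weights. Now
$$y_j^{(0)}(t,x)=a_j(x)F_j\Big(t-\int_0^x\frac{d\xi}{\lambda_j(\xi)}\Big),\qquad a_j(x)=\exp\int_0^x\frac{m_{jj}(\xi)}{\lambda_j(\xi)}\,d\xi,$$
with $F_j\in L^2$. Along a characteristic of index $i\ne j$, the argument of $F_j$ has time derivative $1-\lambda_i/\lambda_j$, which stays away from zero. Hence $y^{(1)}$ is bounded. The claim follows, since $\norm{y^{(l+1)}(t,\cdot)}_{L^\infty}\le C\int_0^t\norm{y^{(l)}(s,\cdot)}_{L^\infty}ds$ for $l\ge1$.

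\item Write $y^{(0)}=y^{\mathrm{in}}+\eta y^{\mathrm c}$, where $y^{\mathrm{in}}$ has data $(y^0,0)$ and $y^{\mathrm c}$ has data $(0,u)$. With $u=0$ for negative times, we have
\begin{equation}\label{yc}
y^{\mathrm c}_j=\frac{a_j(x)}{a_j(1)}u_j\big(t-\vartheta_{0j}(x)\big),\qquad
y^{\mathrm c}_{m+i}=\sum_{j=1}^mq_{ij}\frac{a_{m+i}(x)}{a_j(1)}u_j\big(t-\vartheta_{ij}(x)\big),
\end{equation}
where $\vartheta_{0j}=T_j-\phi_j$ and $\vartheta_{ij}=T_j+\phi_{m+i}$ for $1\le j\le m$, $1\le i\le p$.

Moreover $|y^{\mathrm{in}}|\le Ch$, where $h$ is the sum of the components of the solution obtained with $M=0$, $u=0$, and with the entries of $Q$ and $y^0$ replaced by their absolute values. The function $h$ does not depend on $M$. Extend it by zero outside $(0,t_1)$. Its maximal function in time,
$$h^*(t,x)=\sup_{\delta>0}\frac1{2\delta}\int_{t-\delta}^{t+\delta}h(s,x)\,ds,$$
is finite a.e. By Fubini's theorem, we can choose $\sigma\in(0,t_1-\Tid)$ such that $h^*(\sigma+\vartheta_{ij}(x),x)<+\infty$ for a.e. $x$ and all $0\le i\le p$, $1\le j\le m$. We take
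$$u_j(t)=|t-\sigma|^{-1/(j+2)},\qquad t\in(0,t_1).$$

\item Fix $x\in(0,1)$ outside the null sets of the previous steps, and assume that $\ell\cdot y(\cdot,x)=0$ for some $\ell\in\R^n$. Then the averages of $|\ell\cdot y^{\mathrm c}(\cdot,x)|$ on small intervals centered at any point $\sigma+\vartheta_{ij}(x)<t_1$ are bounded.

By \eqref{yc}, this function is a linear combination of terms with a singularity of order $1/(j+2)$ at $\sigma+\vartheta_{ij}(x)$. For fixed $j$ these points are distinct, by \eqref{speeds}. Therefore two terms never have both the same singular point and the same order, and every term whose singular point is smaller than $t_1$ has a zero coefficient. This applies to the indices $(0,j)$ and $(i,j_i)$, by definition of $\Tid$. We get $\ell_j=0$ and $\ell_{m+i}q_{ij_i}=0$, so that $\ell=0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the inequality $\le$ in Theorem~\ref{thm state}]
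If $y^0=0$, apply the zero control. Otherwise apply $\eta u$ in $(0,t_1)$, with $\eta\norm u_{L^2}=\norm{y^0}_{L^2}$. If two matrices $M,M'$ give the same solution $y$ in $(0,t_1)$, then $(M-M')y=0$ a.e., and $M=M'$ by Proposition~\ref{prop ident}. Thus the measurements up to time $t_1$ determine $M$. For $T>t_1+\Tsup$, it remains to apply in $(t_1,T)$ the control of minimal norm which steers $y(t_1,\cdot)$ to zero.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm state}}

Consider a state strategy which gives $y(T,\cdot)=0$ for all $M$ and $y^0$. Below, $\epsilon>0$ is small, and $e_1,\ldots,e_p$ is the canonical basis of $\R^p$.

\begin{enumerate}[1)]
\item By Theorem~\ref{thm HO} we have $\Tsup=T_{m+k}+T_c$, where one of the following holds:
$$\text{(a) } k\le\rho_0,\ c=c_k;\qquad\text{(b) } k=\rho_0+1\le p,\ c=m;\qquad\text{(c) } k=p+1,\ c=m.$$
In cases (a) and (b), let $\ell$ be the $k$-th row of $L$. Then $\ell_k\ne0$ and $\ell_h=0$ for $h>k$. In case (a), $\ell Q$ is the $c$-th row of $U^{-1}$, so that its first nonzero entry is a $1$ in column $c$. In case (b), $\ell Q=0$.

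We use matrices of the form
$$M=\sum_{h=1}^p\beta_hE_{m+h,m}[\mathbf 1_{(0,\epsilon)}]+\gamma E_{c,m+i}[\kappa],\qquad\kappa=\mathbf 1_{(S-\epsilon,S)},$$
where $i$ and $S\in(0,T_c+T_{m+i}]$ will not depend on $\epsilon$. The sum is supported near $x=0$, to the left of the last term. Set $\xi_h(t)=w_h(t+T_{m+h})$ and $V(t)=\int_0^\epsilon v_m(t+s)\,ds$. By Section~\ref{sect elementary},
\begin{equation}\label{rules}
\xi=Qv+\beta V,\qquad v_c=u_c(\cdot-T_c)+\gamma\kappa*\xi_i,\qquad v_j=u_j(\cdot-T_j)\quad(j\ne c).
\end{equation}
We require $\ell\cdot\beta=0$ in case (a) and $\ell\cdot\beta\ne0$ in case (b). For instance, this holds for the vector $\beta^*$ equal to $e_k$ in case (b) and to $0$ otherwise.

If $y=0$ for $t\ge T$, then
\begin{equation}\label{ghost}
v_c+\sum_{j>c}g_jv_j=0\quad\text{in }(T-T_{m+k},+\infty),
\end{equation}
where $g=\ell Q$ in case (a), and the sum is empty otherwise. This is obvious in case (c). In the other cases $\ell\cdot\xi=0$ in this interval, because $T_{m+h}\ge T_{m+k}$ for $h\le k$. In case (a) this is \eqref{ghost}. In case (b) it gives $V=0$, hence $v_m(t)=v_m(t+\epsilon)$ in this interval, and \eqref{ghost} follows since $v_m$ vanishes for large times.

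\item We will construct two such matrices, with a common initial data, and two times $t_*>0$ and $t^\sharp$ such that:
\begin{itemize}
\item the two controls produced by the strategy agree up to time $t_*$.
\item the difference of the two functions $\gamma\kappa*\xi_i$ starts at $t^\sharp$.
\item $\Tid+T_c-4\epsilon\le t^\sharp<t_*+T_c$.
\end{itemize}
This is enough. Indeed, since $T_j\ge T_c$ for $j\ge c$, \eqref{rules} shows that the difference of the two left-hand sides of \eqref{ghost} starts at $t^\sharp$. Hence $T-T_{m+k}>t^\sharp$, which gives $T>\Tid+\Tsup-4\epsilon$.

In both constructions the solutions vanish for $t\ll0$, and we prescribe $u$ for $t<0$.

\item Assume first that $\Tid=T_{m+i}+T_j$ for some $i$, with $j=j_i$. Take this $i$, $S=T_c+T_{m+i}$, $\beta=\beta^*$, and $\gamma=0$ or $\gamma=1$. For $t<0$, take $u_j=\mathbf 1_{(-2\epsilon,0)}$ and the other components equal to zero.

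For $\gamma=0$, \eqref{rules} shows that $\xi_i$ starts at a time $\theta$ which does not depend on the control. Namely, $\theta=T_j-3\epsilon$ if $j=m$ and $\beta_i\ne0$, and $\theta=T_j-2\epsilon$ otherwise.

The support of $E_{c,m+i}[\kappa]$ is $[x_0,1]$, where $\phi_c(x_0)+\phi_{m+i}(x_0)=S-\epsilon$. There, $y_{m+i}$ vanishes until $t_*=\theta+\phi_{m+i}(x_0)$. Up to this time, the solution for $\gamma=0$ is therefore also a solution for $\gamma=1$. By Lemma~\ref{lem same}, the two controls and the two solutions agree up to $t_*$.

Since $t_*>\theta+2\epsilon$, the function $\xi_i$ also starts at $\theta$ for $\gamma=1$. Thus $\kappa*\xi_i$ starts at
$$t^\sharp=\theta+S-\epsilon=t_*+\phi_c(x_0),$$
which satisfies the required inequalities.

\item Assume now that $\Tid=T_m>T_{m+i}+T_{j_i}$ for all $i$. Then $k\ge2$, because $\rho_0\ge1$, $c_1=j_1$ and $T_{m+1}+T_{j_1}<T_m\le\Tsup$. Take $i=1$, $S=T_c$, $\gamma=1$, and
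$$\beta=\beta^*\qquad\text{or}\qquad\beta=\beta^*+e_1-\frac{\ell_1}{\ell_k}e_k,$$
the last term being omitted in case (c). Both vectors are admissible, and $\beta_1$ is equal to $0$ and $1$ respectively. For $t<0$, take $u_m=\mathbf 1_{(-\epsilon,0)}$ and the other components equal to zero.

For both matrices, $v=0$ for $t<T_1-\epsilon$ by finite speed of propagation. Hence $\kappa*\xi_1=0$ for $t<T_c$, provided that $3\epsilon<T_1$. It follows that $v_m=\mathbf 1_{(T_m-\epsilon,T_m)}$ in $(-\infty,T_m)$, and that $V$ starts at $T_m-2\epsilon$.

The difference of the two matrices acts only on $y_m$, in a region where $\phi_m\le\epsilon'$ for some $\epsilon'<\epsilon$. There, $y_m(t,x)=v_m(t+\phi_m(x))$ vanishes until $t_*=T_m-\epsilon-\epsilon'$. As before, the two controls and the two solutions agree up to $t_*$.

For $t<t_*$, the difference of the two functions $\xi_1$ is thus equal to $V$. Since $t_*>T_m-2\epsilon$, it starts at $T_m-2\epsilon$. Its convolution with $\kappa$ starts at $t^\sharp=T_m+T_c-3\epsilon$, which satisfies the required inequalities.\qed
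\end{enumerate}

\section{A Cayley--Hamilton relation for the boundary traces}\label{sect CH}

In this section and the next one, the plant is arbitrary and all signals are extended by zero for $t<0$. Let $e\ge0$ be the smallest number such that $v=0$ in $(e,+\infty)$ for all silent solutions. By Lemma~\ref{lem energy}, $e$ is finite and
\begin{equation}\label{lifetime}
\text{every silent solution vanishes for }t\ge e.
\end{equation}

\begin{proposition}\label{prop CH}
Let $d=\Theta-e$. Then $d\ge0$, and there exist a scalar distribution $P\ne0$, a $p\times m$ matrix of distributions $N$ and, for each $y^0$, a vector of distributions $F^0$, all supported in $[0,d]$, such that
\begin{equation}\label{CH}
P*w=N*u+F^0\quad\text{in }\R,
\end{equation}
for every control $u\in L^2_{\mathrm{loc}}([0,+\infty))^m$.
\end{proposition}

\begin{proof}
\begin{enumerate}[1)]
\item For $s\in\C$, consider the differential equation in $x$
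\begin{equation}\label{ode}
Z'=\Lambda^{-1}(M-s)Z+\Lambda^{-1}f.
\end{equation}
Let $Y_1,\ldots,Y_m$ be the solutions for $f=0$ whose values at $x=0$ are the columns of $\binom{\Id}{Q}$. For $f\in L^2(0,1)^n$, let $G[f]$ be the solution which vanishes at $x=0$. All these functions are entire in $s$.

Let $\Omega$ be an exterior product of $k\le m+1$ of them, with at least $m-1$ factors among the $Y_j$. Set $A=T_1+\cdots+T_m$. We claim that
\begin{equation}\label{wedge}
\big|e^{-As}\Omega(s,1)\big|\le Ce^{\Theta(\Re s)_-},\qquad\forall s\in\C.
\end{equation}
Let $\widetilde\Omega=e^{-s(\phi_1+\cdots+\phi_m)}\Omega$. By the Leibniz rule,
$$\widetilde\Omega'=(-sD+B)\widetilde\Omega+\sum\pm\Lambda^{-1}f\wedge\widetilde\Omega_f.$$
Here the sum runs over the factors $G[f]$, and $\Omega_f$ is the product of the other factors. The matrix $B$ is bounded and independent of $s$. The matrix $D$ is diagonal, and its entry corresponding to a set $I$ of $k$ indices is
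$$\sum_{j\le m,\ j\notin I}\phi_j'+\sum_{i>m,\ i\in I}\phi_i'.$$
These two sums have at most $m$ and $p$ terms respectively, and their numbers of terms differ by $|k-m|\le1$. Hence each has at most $r+1$ terms. By \eqref{speeds}, $0\le D\le\vartheta$, where $\vartheta$ is the sum of the $\phi_i'$ over the indices $i\in\{1,\ldots,n\}$ with $m-r\le i\le m+r+1$. Note that $\int_0^1\vartheta=\Theta$. We obtain
$$|\widetilde\Omega|'\le\big(\vartheta\,(\Re s)_-+C\big)|\widetilde\Omega|+C\sum|f|\,|\widetilde\Omega_f|.$$
Gronwall's lemma and an induction on the number of factors $G[f]$ give $|\widetilde\Omega(s,x)|\le C\exp\big((\Re s)_-\int_0^x\vartheta\big)$. This proves \eqref{wedge}.

\item From now on, all these functions are evaluated at $x=1$. Let $\omega=Y_1\wedge\cdots\wedge Y_m$. By \eqref{wedge}, every component of $e^{-As}\omega$ or of $e^{-As}\omega\wedge G[y^0]$ is the Laplace transform of a distribution $F$ supported in $[0,\Theta]$. Let us show that $\supp F\subset[0,\Theta-e]$.

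If $u\in L^2(0,+\infty)^m$ and $\Re s$ is large, the Laplace transform $\hat y(s,\cdot)$ of the solution satisfies \eqref{ode} with $f=y^0$. Therefore
\begin{equation}\label{laplace}
\hat y(s,1)=\sum_{j=1}^m\hat v_jY_j+G[y^0].
\end{equation}
Consider a silent solution, with initial data $f$ and trace $v^*$. For this solution the left-hand side of \eqref{laplace} is zero. Multiplying by $\omega_j=\bigwedge_{l\ne j}Y_l$, we get
$$\hat v_j^*\,\omega=\pm G[f]\wedge\omega_j,\qquad\hat v_j^*\,\omega\wedge G[y^0]=\pm G[f]\wedge\omega_j\wedge G[y^0].$$
Both right-hand sides satisfy \eqref{wedge}. Hence $v_j^**F$ is also supported in $[0,\Theta]$. If $F$ and $v_j^*$ are nonzero, the Titchmarsh theorem gives
$$\max\supp F+\max\supp v_j^*\le\Theta.$$
It remains to take the supremum over $j$ and over the silent solutions.

\item By \eqref{laplace}, $\omega\wedge\hat y(s,1)=\omega\wedge G[y^0]$. Apply to all the factors the constant matrix
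$$J=\begin{pmatrix}\Id&-R\\0&\Id\end{pmatrix},$$
which maps $\hat y(s,1)$ to $(\hat u,\hat w)$. Then take the components of indices $\{1,\ldots,m,m+i\}$, for $1\le i\le p$, and multiply by $e^{-As}$. We obtain $\hat P\hat w=\hat N\hat u+\hat F^0$, where
$$\hat P(s)=e^{-As}\det\big((\Id,\,-R)(Y_1,\ldots,Y_m)\big).$$
The entries of $P$, $N$ and $F^0$ are linear combinations of the distributions of Step 2, and only $F^0$ depends on $y^0$.

If $\hat P(s)=0$ for some real $s$, a nonzero combination $Z$ of the $Y_j$ gives a solution $e^{st}Z(x)$ of \eqref{syst} with $u=0$. This is impossible for large $s$. Hence $P\ne0$, and $d\ge0$. Finally, \eqref{CH} extends to $u\in L^2_{\mathrm{loc}}$ by causality.\qedhere
\end{enumerate}
\end{proof}

\section{Null control from the boundary measurement}\label{sect upper}

In this section we prove that $\Tone(\Lambda)\le2\tau_1+\Theta$. We fix $W>\tau_1$ and $\eta>0$, and we use the experiment
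$$u_j^*(t)=\frac{\eta}{t^2+j^2},\qquad t>0,\quad1\le j\le m.$$

\begin{lemma}\label{lem probe}
Let $F_1,\ldots,F_m$ be distributions supported in $[0,l]$. If $\sum_jF_j*u_j^*=0$ in a nonempty open subinterval of $(l,+\infty)$, then $F_1=\cdots=F_m=0$.
\end{lemma}

\begin{proof}
The Cauchy transform $C_j(z)=\langle F_j,(z-\cdot)^{-1}\rangle$ is holomorphic outside $[0,l]$ and tends to zero at infinity. For $t>l$,
$$\sum_j(F_j*u_j^*)(t)=\sum_j\frac{\eta}{2\ii j}\big(C_j(t-\ii j)-C_j(t+\ii j)\big).$$
The right-hand side is holomorphic outside the $2m$ disjoint segments $[0,l]\pm\ii j$, so it vanishes identically. Near $[0,l]+\ii j$, all its terms but one are holomorphic. Hence $C_j$ extends to an entire function, which is zero by Liouville's theorem. All the moments of $F_j$ then vanish, and $F_j=0$.
\end{proof}

For a function $f=(u,w)$ on $(0,+\infty)$, its \emph{windows} are the functions $f_t=f(t+\cdot)\in L^2(0,W)^n$, $t\ge0$. Let $f^*=(u^*,w^*)$ be the boundary data of the solution with initial data $y^0$ and control $u^*$. For $\bar t\ge W$, set
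$$\mathcal V(\bar t)=\overline{\operatorname{span}}\,\{f_t^*\mid 0\le t\le\bar t-W\}.$$
We call \emph{continuation at time $\bar t$} any pair $f=(u,w)\in L^2_{\mathrm{loc}}([0,+\infty))^n$ which is equal to $f^*$ in $(0,\bar t)$ and whose windows all belong to $\mathcal V(\bar t)$. We say that the record is \emph{complete at time $\bar t$} if every control which is equal to $u^*$ in $(0,\bar t)$ is the first component of a continuation. These notions involve only $W$ and the data recorded up to time $\bar t$.

\begin{proposition}\label{prop windows}
\begin{enumerate}[(i)]
\item If $(u,w)$ is a continuation at a time $\bar t\ge W$, then $w$ is the output of the plant for the initial data $y^0$ and the control $u$.
\item The record is complete at every time $\bar t>W+\Theta-e$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\mathcal B$ be the closure in $L^2(0,W)^n$ of the space of the boundary data $(u,w)$ of all solutions. By time invariance, it contains the windows of all solutions, and hence $\mathcal V(\bar t)$. Fix $W'\in(\tau_1,W)$. By Lemma~\ref{lem energy} and well-posedness, all the elements of $\mathcal B$ satisfy
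$$\norm w_{L^2(W',W)}\le C\big(\norm u_{L^2(0,W)}+\norm w_{L^2(0,W')}\big).$$
The difference between the continuation and the true boundary data for the same control has a zero first component. It vanishes in $(0,W')$, and its windows belong to $\mathcal B$. Applying the inequality to the windows at $t=0$, $W-W'$, $2(W-W'),\ldots$, we see that it vanishes identically.

(ii) Let $d=\Theta-e$, and let $f=(u,w)$ be the boundary data for the initial data $y^0$ and an arbitrary control. It is enough to show that every $h\perp\mathcal V(\bar t)$ is orthogonal to all the windows of $f$. Let $\ell=(\ell_u,\ell_w)$ be the row vector $h(W-\cdot)^{\mathsf T}$, extended by zero. Then
$$(\ell*f)(t)=\langle h,f_{t-W}\rangle,\qquad t\ge W.$$
By \eqref{CH},
\begin{equation}\label{elim}
P*\ell*f=F*u+\ell_w*F^0,\qquad F=P*\ell_u+\ell_w*N,
\end{equation}
where $F$ and $\ell_w*F^0$ are supported in $[0,W+d]$.

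We first take $f=f^*$. Since $\ell*f^*=0$ in $(W,\bar t)$, we get $F*u^*=0$ in $(W+d,\bar t)$. By Lemma~\ref{lem probe}, $F=0$. The right-hand side of \eqref{elim} is thus independent of $u$. Since $P\ne0$, we deduce that $\ell*f=\ell*f^*$ for every control.

Let $g=(\ell*f^*)\mathbf 1_{(W,+\infty)}$. In $(W+d,+\infty)$ we have $P*g=P*\ell*f^*=0$, by \eqref{elim}. In $(-\infty,\bar t)$ we have $g=0$, and so $P*g=0$. These two intervals cover $\R$. Hence $g=0$, as required.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm boundary}]
Fix $\delta>0$ and let $T=2W+\Theta+\delta$. The sampling times are $T$ and the multiples of $\delta$ smaller than $T$. The strategy is the following:
\begin{itemize}
\item Apply $u^*$ until the first sampling time $\bar t\ge W$ at which the record is complete.
\item Among the continuations at time $\bar t$ which vanish in $(\bar t+W,+\infty)$, select the one whose control has minimal $L^2$ norm, and commit to this control.
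\end{itemize}
On measurements for which this rule is not defined, the strategy commits to zero. Let us check that this never happens for an actual plant.

By Proposition~\ref{prop windows}, the time $\bar t$ exists and $\bar t\le W+\Theta-e+\delta$. At this time, the continuations are exactly the true boundary data for the controls which extend the recorded one. Since $W>\tau_1\ge\Tsup(\Lambda,Q)$, the plant is null controllable in time $W$. Hence some continuation vanishes after $\bar t+W$. The controls of such continuations form a closed affine subspace of $L^2$. Its element of minimal norm is unique, and its norm in $(\bar t,\bar t+W)$ is at most $C\norm{y(\bar t,\cdot)}_{L^2}$.

With this control, the solution $y(\bar t+W+\cdot,\cdot)$ is silent. By \eqref{lifetime}, $y$ vanishes from the time $\bar t+W+e\le T$ on. We conclude by letting $W\to\tau_1$ and $\delta\to0$.
\end{proof}

\section{Lower bounds by a chain of reflections}\label{sect chain}

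In this section we complete the proof of items \ref{item one} and \ref{item small} of Theorem~\ref{thm boundary}, and we prove the first inequality of item \ref{item growth}. Consider a boundary strategy which gives $y(T,\cdot)=0$ for all plants and initial data. We write
$$\Theta=\tau_1+D+T_{m-p},\qquad D=\sum_{k=2}^{\min\{p,m+1\}}\tau_k,$$
where we recall that $T_{m-p}=0$ if $m\le p$.

\begin{enumerate}[1)]
\item We choose $Q$ and $R$ so that the boundary conditions are
\begin{gather*}
y_{m+k}(t,0)=y_{m+1-k}(t,0)\quad(1\le k\le r),\qquad y_{m+k}(t,0)=0\quad(r<k\le p),\\
y_{m+1-k}(t,1)=u_{m+1-k}(t)+w_{k+1}(t)\quad(1\le k\le m),
\end{gather*}
with $w_k=0$ for $k>p$. Fix $\tau'\in(0,\tau_1)$ and a bounded function $\kappa$ supported in $[\tau',\tau_1]$, which starts at $\tau'$ and has zero integral. For $\gamma,\gamma'\in\R$, let
$$M=\gamma E_{m,m+1}[\kappa]+\gamma'E_{m-p,m+1}[1],$$
the second term being present only if $m>p$. We take
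$$y_{m+1}^0=1,\qquad y_m^0(x)=1+\gamma\int_{\phi_m(x)+\phi_{m+1}(x)}^{\tau_1}\kappa(s)\,ds.$$
This is the steady state of the equations $m$ and $m+1$ for the boundary value $y_m(t,1)=1$, and we extend these two components to $t<0$ accordingly. The other components of $y^0$ do not depend on $(\gamma,\gamma')$ and will be chosen later.

Let $\zeta=y_m(\cdot,1)-1$, so that $\zeta=0$ for $t<0$ and $\zeta=u_m+w_2-1$ for $t>0$. Let $z=v_m(\cdot+T_m)-1$. By Section~\ref{sect elementary}, $z=\zeta+\gamma\kappa*z$. Hence
\begin{equation}\label{neumann}
z=\sum_{l\ge0}\gamma^l\kappa^{*l}*\zeta,\qquad w_1=1+z(\cdot-\tau_1),
\end{equation}
where the sum is finite on bounded intervals. For a given control, the outputs $w_2,\ldots,w_p$ do not depend on $\gamma$, and no output depends on $\gamma'$.

\item We claim that, for every $\gamma$, the solution produced by the strategy satisfies
\begin{equation}\label{rest}
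z=-1\quad\text{in }(S,+\infty),\qquad S=T-\tau_1-T_{m-p}.
\end{equation}
Since $w_1=0$ after $T$, we have $z=-1$ after $T-\tau_1$. This proves the claim if $m\le p$. As $z=0$ for $t<0$, it also shows that $T\ge\tau_1$.

If $m>p$, the control is the same for $\gamma'=0$ and $\gamma'=1$, and $v_{m-p}$ vanishes after $T$ in both cases. Taking the difference, we get
$$\int_0^{T_{m-p}+T_{m+1}}v_m(t-s)\,ds=0,\qquad t>T.$$
Differentiating gives $v_m(t-T_{m-p}-T_{m+1})=v_m(t)=0$ for $t>T$, which is \eqref{rest}.

\item Let $u^0$ and $\zeta^0$ be produced by the strategy for $\gamma=0$. By \eqref{rest}, $\zeta^0$ starts at some time $\theta\in[0,S]$. By \eqref{neumann}, the outputs for the control $u^0$ do not depend on $\gamma$ up to the time
$$t_*=\theta+\tau'+\tau_1.$$
By Lemma~\ref{lem same}, the strategy applies $u^0$ in $(0,t_*)$ for every $\gamma$. Identifying the powers of $\gamma$ in \eqref{neumann} and \eqref{rest}, we find that
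\begin{equation}\label{powers}
\kappa^{*l}*\zeta^0=0\quad\text{in }(S,t_*),\qquad\forall l\ge1.
\end{equation}
By the Titchmarsh theorem, $\kappa^{*l}*\zeta^0$ starts at $\theta+l\tau'$. Since $\theta+2\tau'<t_*$, the case $l=2$ forces $S>\theta+2\tau'$. As $\theta$ does not depend on $\tau'$, we conclude that
\begin{equation}\label{chain bound}
T\ge\theta+3\tau_1+T_{m-p}.
\end{equation}

\item Assume that the strategy is single-experiment, with experiment $u^*$. For $2\le k\le\min\{p,m+1\}$, the restriction of $w_k$ to $(0,\tau_k)$ is determined by $y^0_{m+k}$ and, if $k\le m$, by $y^0_{m+1-k}$. It can be any $L^2$ function. Moreover,
$$w_k(t+\tau_k)=u_{m+1-k}(t)+w_{k+1}(t),\qquad t>0,\quad2\le k\le r.$$
By downward induction on $k$, for a given control, $w_2$ can be any $L^2$ function in $(0,D)$. We choose the initial data so that $w_2=1-u_m^*$ in $(0,D)$ when $u^*$ is applied.

For $\gamma=0$, the strategy does not commit at a time $t_k\le t_*$. Otherwise, by Lemma~\ref{lem same}, it would apply $u^0$ at all times for every $\gamma$. Then \eqref{powers} would hold in $(S,+\infty)$, which is false for large $l$.

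Hence $u^0=u^*$ in $(0,\min\{t_*,T\})$, and $\theta\ge\min\{D,t_*,T\}$. Since $\theta<\min\{t_*,T\}$, we get $\theta\ge D$. By \eqref{chain bound}, $T\ge2\tau_1+\Theta$. This completes the proof of item \ref{item one}.

\item Let now the strategy be arbitrary. If $p=1$, then $D=0$ and $\tau_2=T_{m-1}$, so that \eqref{chain bound} gives $T\ge3\tau_1+\tau_2=2\tau_1+\Theta$.

Let $p\ge2$ and $\gamma=0$. In $(0,\tau_2)$ we have $w_1=1$, and $w_2$ is determined by the part of $y^0$ described in Step 4. We set the remaining components of $y^0$ to zero. Then $w_3,\ldots,w_p$ are causal functions of the control alone. We define $w_2$ in $(0,\tau_2)$ by induction on the sampling intervals. Once the outputs are known in $(0,t_k)$, the strategy fixes $u$ in $(t_k,t_{k+1})$, and we set $w_2=1-u_m$ in $(t_k,t_{k+1})\cap(0,\tau_2)$.

The corresponding initial data gives $\theta\ge\tau_2$, so that $T\ge3\tau_1+\tau_2+T_{m-p}$. If $p=2$ or $m=1$, then $D=\tau_2$ and this bound is equal to $2\tau_1+\Theta$.\qed
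\end{enumerate}

\section{Growth of the minimal time with the number of equations}\label{sect growth}

It remains to prove \eqref{growth}. The initial data of Step 4 above anticipates the control, which is impossible against a general strategy. We will instead use the freedom left in $M$. The outputs will be convolutions $K*z$, and we will modify the kernel $K$ repeatedly without changing the past outputs. This requires the map $K\mapsto K*z$ to have a large range, although $z$ contains the control, which is an arbitrary $L^2$ function.

\subsection{Rich signals}

From now on, a hat denotes the Fourier transform. For $z\in L^2_{\mathrm{loc}}(\R)$ and a compactly supported $h\in L^2(\R)$, we write
$$(z\star h)(s)=\int z(t-s)h(t)\,dt.$$

\begin{definition}
Let $A\le H$, $\sigma_j\le B$ and $\theta\in(0,1)$. A finite family $z=(z_j)$ of real functions in $L^2_{\mathrm{loc}}(\R)$ has the property $\mathcal R(A,H,(\sigma_j),B,\theta)$ if there exists $C>0$ such that
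$$|\hat h(\omega)|\le Ce^{|\omega|^\theta}\sum_j\norm{z_j\star h}_{L^1(\sigma_j,B)},\qquad\forall\omega\in\R,\quad\forall h\in L^2(A,H;\C).$$
\end{definition}

This property involves $z_j$ only in $(-\infty,H-\sigma_j)$, and it is trivially true if $H=A$.

Assume that it holds, and let $f$ be a real function with $|\hat f(\omega)|\le Ce^{-2|\omega|^\theta}$. By Plancherel's formula, $|\int fh|\le C\sum_j\norm{z_j\star h}_{L^1(\sigma_j,B)}$. Since $\int(K*z)h=\int K\,(z\star h)$, the Hahn--Banach theorem gives real kernels $K_j\in L^\infty(\sigma_j,B)$ such that
\begin{equation}\label{onto}
\sum_jK_j*z_j=f\quad\text{in }(A,H).
\end{equation}

The next lemma says that $H$ can be increased by adding a smooth pulse to three of the signals, whatever these signals are. It is proved in Appendix~\ref{sect appendix}.

\begin{lemma}\label{lem stage}
Let $z$ have the property $\mathcal R(A,H,(\sigma_j),B,\theta)$ with $\theta\le1/24$, and let $0<2\epsilon\le\delta$. Let $J$ be a set of three indices for which the $\sigma_j$ have a common value $\sigma$. There exists a nonzero real function $\psi$, supported in $[0,\epsilon]$ and with $|\hat\psi(\omega)|\le Ce^{-2|\omega|^\theta}$, such that the following holds. For $c\in[0,1]^J$, set
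$$z_j^c=z_j+c_j\psi\big(\cdot-(H-\sigma+\delta)\big),\qquad\sigma_j'=\sigma-\delta\qquad(j\in J),$$
and $z_j^c=z_j$, $\sigma_j'=\sigma_j$ for $j\notin J$. Then, for a.e. $c$, the family $z^c$ has the property
$$\mathcal R\big(A+2\epsilon,\ H+\delta,\ (\sigma'_j),\ B+2\epsilon,\ 18\theta\big).$$
\end{lemma}

\subsection{Proof of the inequality (\ref{growth})}

Let $3\le k\le r$, $q=\lfloor k/3\rfloor$ and $\tau=\tau_k$. Consider a boundary strategy in time $T<q\tau$. We construct a plant and an initial data for which it fails.

\begin{enumerate}[1)]
\item The indices $i,j$ now range over $\{1,\ldots,3q\}$. Set $z_j=y_{m+1-j}(\cdot,1)$ and $\bar u_j=u_{m+1-j}$. We take $Q=0$, and we choose $R$ so that $z_j=\bar u_j+w_j$, its other rows being zero. Given bounded kernels $K_{ij}$ supported in $[0,\tau]$, let
$$M=\sum_{i,j}E_{m+i,m+1-j}\big[K_{ij}(T_{m+i}+T_{m+1-j}-\cdot)\big].$$
This makes sense because $T_{m+i}+T_{m+1-j}\ge\tau$. The initial data is the state at $t=0$ generated from rest by prescribing $z$, with bounded support, for $t<0$, the other incoming traces being zero.

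The outputs of index larger than $3q$ are zero and we omit them. By Section~\ref{sect elementary}, the plant is described by
\begin{equation}\label{loop}
w=K*z,\qquad z=\bar u+w\qquad\text{for }t>0.
\end{equation}

\item Choose $\eta>0$ such that $t_{\mathrm{end}}=q\tau-2(q+1)\eta>T$. Divide $(-\tau,t_{\mathrm{end}})$ into finitely many intervals of length at most $\eta$, called rounds, so that all the sampling times are endpoints of rounds. Let $\nu$ be $q$ times the number of rounds. Choose $\epsilon>0$ such that $2\nu\epsilon\le\eta$ and such that all the rounds have length at least $2(q+1)\epsilon$. Set
$$\sigma(t)=\tau-\eta-\frac{t+\tau}{q+1},$$
so that $\sigma(t)\ge\eta$ for $t\le t_{\mathrm{end}}$.

At the beginning $t$ of each round, we will have a signal $z$ defined in $(-\infty,t)$ and a matrix $K$ supported in $[\eta,\tau]$, with the following properties.
\begin{enumerate}[(a)]
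\item If $t>0$, then \eqref{loop} holds in $(0,t)$, where $u$ is the response of the strategy to $w$.
\item If $l$ is $q$ times the number of completed rounds, $z$ has the property
$$\mathcal R\big(-\eta+2l\epsilon,\ \ t+\sigma(t),\ \ (\sigma(t),\ldots,\sigma(t)),\ \ \tau-\eta+2l\epsilon,\ \ 18^{l-\nu}/24\big).$$
\end{enumerate}
Property (b) involves $z$ only in $(-\infty,t)$. Its parameters always satisfy $A\le0$ and $B\le\tau$. At $t=-\tau$ we take $z=0$ and $K=0$, and (b) holds because $H=A$.

\item Consider a round $(t,t')$, and let $\delta=(t'-t)/(q+1)$. We first extend $z$ provisionally to $(t,t')$. If $t<0$, we extend it by zero. If $t\ge0$, we extend it by $\bar u+K*z$. This is well defined: the strategy has already fixed $u$ in $(t,t')$, and in this interval $K*z$ only involves the values of $z$ before $t$. We set $z=0$ after $t'$.

We split the $3q$ indices into $q$ triples and apply Lemma~\ref{lem stage} to each triple in turn. This adds to $z$ a vector $f$ of pulses, supported in the intervals $[t+l\delta,t+l\delta+\epsilon]\subset(t,t')$, $1\le l\le q$. Afterwards, all the $\sigma_j$ are equal to $\sigma(t)-\delta=\sigma(t')$, and
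$$H=t+\sigma(t)+q\delta=t'+\sigma(t').$$
Hence (b) holds at time $t'$.

If $t<0$, there is nothing more to do. If $t\ge0$, the pulses have to be produced by the plant. We use (b) at time $t$ and apply \eqref{onto} to each component of $f$. Since $t'\le t+\sigma(t)$, we obtain a bounded matrix $K'$, supported in $[\sigma(t),\tau]$, such that
$$K'*z=f\quad\text{in }(0,t').$$
This identity only involves the values of $z$ before $t$. We replace $K$ by $K+K'$. The output is unchanged in $(0,t)$, and therefore the control is unchanged in $(0,t')$. In $(t,t')$ the output is increased by $f$, exactly like $z$. Hence (a) holds at time $t'$.

\item The last round lies in $(T,t_{\mathrm{end}})$. At most one value of the coefficient $c_1$ used in this round makes $w_1$ vanish identically in it, and we avoid this value. For the final plant and initial data, the solution produced by the strategy is then the one that we have constructed, by (a). Its output is not identically zero after $T$. Therefore $y(T,\cdot)\ne0$.\qed
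\end{enumerate}

\appendix

\section{Proof of the generic lower bound for truncated convolutions}\label{sect appendix}

We prove Lemma~\ref{lem stage}. We may assume that $J=\{1,2,3\}$. We will show that, if the desired inequality fails near some frequency, then $c$ is an approximate joint eigenvalue of three matrices which do not depend on $c$. A dimension count, in the spirit of the Burchnall--Chaundy relation \cite{BC23}, shows that a polynomial of low degree is then very small at $c$. Below, $C$ does not depend on $h$, $g$ or the integers $\nu$, $N$.

\begin{enumerate}[1)]
\item Fix a function $\varphi\ge0$, supported in $[-\epsilon/2,0]$, with $\int\varphi=1$ and $|\hat\varphi(\omega)|\le Ce^{-|\omega|^{9/10}}$. Such Gevrey functions exist by \cite[Theorem 1.3.5]{Hor90}. Let $\psi(\cdot+\epsilon/2)$ be the product of $\varphi\star\varphi$ by the inverse Fourier transform of $e^{-2|\omega|^\theta}$. Then $\psi$ is real and supported in $[0,\epsilon]$, and $|\hat\psi|$ is a multiple of $|\hat\varphi|^2*e^{-2|\cdot|^\theta}$. Since $\big||\omega-\omega'|^\theta-|\omega|^\theta\big|\le|\omega'|^\theta$, we get
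\begin{equation}\label{psi}
C^{-1}e^{-2|\omega|^\theta}\le|\hat\psi(\omega)|\le Ce^{-2|\omega|^\theta}.
\end{equation}

Let $\mathcal H=L^2(A+\epsilon,H+\delta;\C)$. For $g\in\mathcal H$, the function $\tilde g=\psi\star g$ is supported in $[A,H+\delta]$. We define
$$Xg=\tilde g(H+\cdot)|_{(0,\delta)},\qquad Z_0g=\big((z_j\star\tilde g)|_{(\sigma_j,B)}\big)_j,\qquad Z_jg=(z_j\star g)(\sigma-\delta+\cdot)|_{(0,\delta)}\quad(j\in J).$$
These are bounded operators from $\mathcal H$ to $L^2$ spaces, and they do not depend on $c$. Applying the assumption to $\tilde g\mathbf 1_{(A,H)}$ and using \eqref{psi}, we obtain
\begin{equation}\label{old}
|\hat g(\omega)|\le Ce^{3|\omega|^\theta}\big(\norm{Z_0g}+\norm{Xg}\big).
\end{equation}
For $j\in J$,
$$(z_j^c\star g)(s)=(z_j\star g)(s)+c_j\tilde g(s+H-\sigma+\delta),$$
and the last term vanishes for $s>\sigma$. Moreover, $z_j\star\tilde g=\psi\star(z_j\star g)$. Therefore
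\begin{equation}\label{new}
\norm{Z_0g}+\sum_{j\in J}\norm{Z_jg+c_jXg}\le C\rho_c(g),\qquad\text{where }\rho_c(g)=\sum_j\norm{z_j^c\star g}_{L^2(\sigma_j',B+\epsilon)}.
\end{equation}

\item We now reduce the problem to finite dimension. Expand the elements of $\mathcal H$ in Fourier series with a fixed period, larger than $2\pi$ and than $H+\delta-A$. Let $(\omega_l)$ be the corresponding frequencies. For integers $\nu\ge1$ and $|N|\le\nu$, let
$$\Pi g=\big(\hat g(\omega_l)\big)_{|\omega_l-N|\le\nu^{24\theta}}\in\C^d,\qquad d\le C\nu^{24\theta}.$$
Let $\Sigma:\C^d\to\mathcal H$ be the synthesis operator, so that $\Sigma\Pi g$ is the corresponding partial sum of the series of $g$. It is bounded uniformly in $\nu$ and $N$.

The frequencies that we keep satisfy $|\omega_l|\le2\nu$. By \eqref{old}, $|\Pi g|\le e^{C\nu^\theta}(\norm{Z_0g}+\norm{Xg})$. Hence $\Pi$ factors through $(Z_0,X)$:
$$\Pi=S_0Z_0+SX,\qquad\norm{S_0}+\norm S\le e^{C\nu^\theta}.$$
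The $d\times d$ matrices $\mathcal A_j=-SZ_j\Sigma$ do not depend on $c$, and their norms are at most $e^{C\nu^\theta}$. We have
$$(c_j-\mathcal A_j)\Pi g=c_jS_0Z_0g+S(Z_jg+c_jXg)-SZ_j(g-\Sigma\Pi g).$$
With \eqref{new}, this gives
\begin{equation}\label{eigen}
|(c_j-\mathcal A_j)\Pi g|\le e^{C\nu^\theta}\big(\rho_c(g)+\norm{g-\Sigma\Pi g}\big),\qquad j\in J.
\end{equation}

\item Let $k=\lceil d^{2/3}\rceil\le C\nu^{16\theta}$. Since $(k+1)^3>d^2$, the products $\mathcal A^\alpha=\mathcal A_1^{\alpha_1}\mathcal A_2^{\alpha_2}\mathcal A_3^{\alpha_3}$, $0\le\alpha_j\le k$, satisfy a linear relation $\sum_\alpha a_\alpha\mathcal A^\alpha=0$ with $\max|a_\alpha|=1$. Let $\mathcal P(c)=\sum_\alpha a_\alpha c^\alpha$.

In $\mathcal A^\alpha\Pi g$, replace the factors $\mathcal A_j$ by $c_j$ one at a time, starting from the right. No commutation is needed. By \eqref{eigen},
\begin{equation}\label{poly}
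|\mathcal P(c)|\,|\Pi g|\le e^{C\nu^{17\theta}}\big(\rho_c(g)+\norm{g-\Sigma\Pi g}\big).
\end{equation}

Let us bound $\mathcal P$ from below. Let $0<\lambda\le1$, and consider first a polynomial $a\prod(t-t_i)$ in one variable, of degree at most $k$. Its coefficients are bounded by $|a|\prod(1+|t_i|)$. If $t\in[0,1]$ is at distance at least $\lambda$ from the roots, then $|t-t_i|\ge\frac\lambda3(1+|t_i|)$. Thus, outside a set of measure at most $2k\lambda$, the modulus of the polynomial is at least $(\lambda/3)^k$ times that of any of its coefficients.

Applying this to the three variables in turn, we get $|\mathcal P|\ge(\lambda/3)^{3k}$ outside a subset of $[0,1]^3$ of measure at most $6k\lambda$. For $\lambda=\nu^{-4}$, the sum of these measures over all the pairs $(\nu,N)$ is finite. By the Borel--Cantelli lemma and \eqref{poly}, for a.e. $c$ we have
\begin{equation}\label{local}
|\Pi g|\le e^{C\nu^{17\theta}}\big(\rho_c(g)+\norm{g-\Sigma\Pi g}\big),\qquad\forall g\in\mathcal H,
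\end{equation}
for all large $\nu$ and all $|N|\le\nu$. We fix such a $c$.

\item Let $h\in L^2(A+2\epsilon,H+\delta;\C)$ be nonzero, and set
$$\mu=\sum_j\norm{z_j^c\star h}_{L^1(\sigma_j',B+2\epsilon)}.$$
The function $|\hat h(\omega)|e^{-|\omega|^{18\theta}}$ attains its maximum at some $\omega_0$. We normalize $h$ so that $|\hat h(\omega_0)|=1$. We then have to prove that
\begin{equation}\label{goal}
e^{-|\omega_0|^{18\theta}}\le C\mu.
\end{equation}
Let $\varphi_0(t)=\varphi(t)e^{\ii\omega_0t}$ and $g=h*\varphi_0\in\mathcal H$. Since $z_j^c\star g=(z_j^c\star h)*\varphi_0$, Young's inequality gives $\rho_c(g)\le C\mu$. Since $|\hat g(\omega_0)|=1$, we have $\norm g\ge1/C$. By the choice of $\omega_0$, $|\hat h(\omega)|\le e^{|\omega-\omega_0|^{18\theta}}$. As $18\theta\le3/4$, this gives
$$|\hat g(\omega)|\le Ce^{-|\omega-\omega_0|^{4/5}}.$$

Let $N$ be an integer closest to $\omega_0$, and let $\nu=\max\{\nu_0,|N|\}$, where $\nu_0$ is large and independent of $h$. By Parseval's identity, $\norm{g-\Sigma\Pi g}\le e^{-\nu^{18\theta}}$, and therefore $|\Pi g|\ge1/C$. From \eqref{local} we obtain
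$$e^{-C\nu^{17\theta}}\le\mu+e^{-\nu^{18\theta}}.$$
If $\nu_0$ is large enough, this implies $\mu\ge e^{-\nu^{18\theta}}$. Since $\nu^{18\theta}\le C+|\omega_0|^{18\theta}$, we get \eqref{goal}.\qed
\end{enumerate}

\end{document}
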